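\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}{\tilde n}
\newcommand{\tm}{\tilde m}
\newcommand{\tPhi}{\tilde\Phi}

\begin{document}

\title{\textbf{Cupid's Shortcut:}\\
{\Large\textbf{An Elementary Proof of the Social Surplus Theorem\\
for Separable Matching Models}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galichon and Salani\'e showed that in a large matching market with
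transferable utility, finitely many observed groups and separable unobserved
heterogeneity, the stable matching maximizes systematic surplus plus a
generalized entropy. They also gave a dual program and related the two
solutions. This note gives a short, self-contained proof of their theorem for
integrable and absolutely continuous shocks. It builds a stable matching from
the first-order condition of a finite-dimensional minimization, and then
compares two inequalities. Neither the duality theorem for the continuum
assignment game nor a minimax theorem is used. Existence of a stable matching
is part of the conclusion, and full support is needed only to make the dual
solution unique.
\end{abstract}

\section*{Introduction}

In the marriage market of \citet{Becker} and the assignment game of
\citet{SS}, partners divide a joint surplus freely, and stable matchings make
total surplus as large as possible. \citet{CS} took this model to data by
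adding logit taste shocks that the analyst does not see.
\citet[hereafter GS]{GS} removed the logit restriction. Their main result,
Theorem~3, describes the stable matching of a continuum of individuals by two
dual programs in finitely many variables.\footnote{Numbers of results and
sections in GS refer to the June 2021 version, arXiv:2106.02371.} It underlies
the identification and estimation of separable matching models; see
\citet{CNS} and \citet{GH} for recent accounts.

The simplest proof of the full statement that I know of is the original one,
which has four parts. It starts from the duality theorem of \citet{GOZ}, which
expresses social surplus as the value of a linear program over payoff
functions. It reduces these functions to matrices by taking infima over the
shocks, as in the surplus-splitting argument of \citet{CSW}. It introduces
multipliers and exchanges a minimum with a maximum. Finally, it takes
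first-order conditions.

This note shows that the first three parts can be dropped. The idea is to
begin with the matrices and to build the matching from them. Choose the
division of the systematic surplus that minimizes the sum of the expected
utilities of the two sides. By the first-order condition, as many men of group
$x$ want a wife of group $y$ as women of group $y$ want a husband of group
$x$. Marrying them to each other gives a stable matching, and this matching
certifies the optimum of both programs at once. The only tools are dominated
convergence, the existence of a minimum on a compact set, and the vanishing of
the gradient at an unconstrained optimum. The convexity of the programs is
never invoked.

\medskip

The ingredients have precedents, and the contribution lies in showing that they
suffice. The function that I minimize is the ``min-Emax'' objective of GS
(Section~4.1). They obtain it from their theorem as a computational device,
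and they interpret its first-order condition as market clearing. One of my two
inequalities is the easy half of their Theorem~1. Constructing an optimal
assignment from the first-order condition of a dual problem is a familiar
method in optimal transport \citep{Gangbo,AHA}, and \citet{DLMS} prove
existence and uniqueness in the logit model through a convex potential.
Closest to the construction below is the work of \citet{GKW}, who pass from
market-clearing utilities to individual stable outcomes when transfers may be
imperfect. They clear the market by a gross-substitutes argument;
\citet{Andersen} does so by a contraction, under a bound on elasticities.
Neither device is needed here.

\medskip

\textbf{Notation and terminology.} All matrices are real and indexed by
$\X\times\Y$. I write $A\cdot B=\sum_{x\in\X,y\in\Y}A_{xy}B_{xy}$ and
$t^+=\max(t,0)$. Inequalities between matrices hold entry by entry, and
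$\|\cdot\|$ is the largest absolute value of an entry.

\section{Framework and Roadmap}

\subsection{The setting}

Men and women form finite measure spaces $(\I,\tn)$ and $(\J,\tm)$. Man $i$
has a group $x_i$ in a finite set $\X$, and woman $j$ has a group $y_j$ in a
finite set $\Y$. The groups have masses $n_x>0$ and $m_y>0$. The symbol $0$
stands for an absent partner, and $\X_0=\X\cup\{0\}$, $\Y_0=\Y\cup\{0\}$.

A \emph{household} is a couple $(i,j)$, a single man $(i,0)$ or a single woman
$(0,j)$. As in \citet{GOZ}, a \emph{matching} is a measure $\pi$ on households
whose marginals on $\I$ and $\J$ are $\tn$ and $\tm$. Its \emph{pattern} is
the matrix $\mu_{xy}=\pi\{x_i=x,\ y_j=y\}$. Every pattern belongs to the
feasible set
\[
\mathcal M=\Big\{\mu\ge0:\ \sum_{y\in\Y}\mu_{xy}\le n_x\ \ \forall x\in\X,\quad
\sum_{x\in\X}\mu_{xy}\le m_y\ \ \forall y\in\Y\Big\}.
\]

\subsection{Separability and stability}

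Each man carries a vector of shocks $\eps_i=(\eps_{iy})_{y\in\Y_0}$, with law
$P_x$ in group $x$. Each woman carries a vector
$\eta_j=(\eta_{xj})_{x\in\X_0}$, with law $Q_y$ in group $y$. To treat singles
and couples together, I set the group, the shocks and the payoff of an absent
partner to $0$. Likewise, the utility matrices $\Phi,U,V,D$ below take the
value $0$ when one of their indices is $0$.

\begin{assumption}[Separability]\label{a:sep}
For some matrix $\Phi$, every household $(i,j)$ has joint utility
\begin{equation}\label{sep}
\tPhi_{ij}=\Phi_{x_iy_j}+\eps_{iy_j}+\eta_{x_ij}.
\end{equation}
In particular, $\tPhi_{i0}=\eps_{i0}$ and $\tPhi_{0j}=\eta_{0j}$. Moreover,
$c:=\int\|\eps_i\|\,d\tn+\int\|\eta_j\|\,d\tm$ is finite.
\end{assumption}

\begin{assumption}[Densities]\label{a:ac}
Each $P_x$ and each $Q_y$ has a Lebesgue density.
\end{assumption}

\begin{assumption}[Full support]\label{a:full}
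Each $P_x$ and each $Q_y$ gives positive mass to every nonempty open set.
\end{assumption}

Taken together, these are the hypotheses of Theorem~3 in GS.

The surplus of a matching is $S(\pi)=\int\tPhi\,d\pi$, which is finite under
Assumption~\ref{a:sep}. The \emph{social surplus} is $\W=\sup_\pi S(\pi)$. A
matching $\pi$ is \emph{stable} if there are measurable payoffs $u:\I\to\R$
and $v:\J\to\R$ such that
\begin{equation}\label{stable}
u(i)+v(j)\ge\tPhi_{ij}\ \text{ for all households, with equality
$\pi$-almost everywhere.}
\end{equation}
For $j=0$ or $i=0$ the inequality says that nobody would rather be single. It
bounds $u$ and $v$ below by integrable functions, so their integrals are well
defined. Integrating \eqref{stable} against any matching $\pi'$ gives
$S(\pi')\le\int u\,d\tn+\int v\,d\tm$, with equality for $\pi'=\pi$. Hence
\begin{equation}\label{welfare}
\W=S(\pi)=\int u\,d\tn+\int v\,d\tm
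\quad\text{whenever $\pi$ is stable with payoffs $(u,v)$.}
\end{equation}

\subsection{Objectives and a roadmap}

Section~\ref{s:one} states the one lemma on discrete choice that is needed.
Section~\ref{s:two} states the social surplus theorem and explains the
argument. It then gives two complements, on identification and on shocks
without densities; the proof of the theorem uses neither. The proofs are
collected in Appendix~\ref{s:proofs}.

\section{The one-sided case: discrete choice}\label{s:one}

Suppose that a man of group $x$ can obtain $U_{xy}+\eps_{iy}$ by choosing the
option $y\in\Y_0$. Define his utility, the total utility of men, and its
Legendre--Fenchel transform by
\[
u_U(i)=\max_{y\in\Y_0}\,(U_{x_iy}+\eps_{iy}),\qquad
G(U)=\int u_U\,d\tn,\qquad
G^*(\mu)=\sup_{U}\,\big(\mu\cdot U-G(U)\big).
\]
Under Assumption~\ref{a:sep}, $G$ is finite, while $G^*$ may equal $+\infty$.
For $x\in\X$ and $y\in\Y_0$, let $\I_{xy}(U)$ be the set of men of group $x$
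whose only best option is $y$. For women, put
$v_V(j)=\max_{x\in\X_0}(V_{xy_j}+\eta_{xj})$ and define $H(V)$, $H^*(\mu)$ and
$\J_{xy}(V)$ in the same way.

\begin{lemma}[Demand]\label{l:demand}
Let Assumptions~\ref{a:sep} and~\ref{a:ac} hold.
\begin{itemize}
\item[(i)] For every $U$, the sets $\I_{xy}(U)$ partition $\I$ up to a null
set. The function $G$ is differentiable, and
$\partial G(U)/\partial U_{xy}=\tn(\I_{xy}(U))$.
\item[(ii)] If Assumption~\ref{a:full} also holds, then $\nabla G$ is
one-to-one.
\end{itemize}
The same statements hold for $H$ and the sets $\J_{xy}(V)$.
\end{lemma}

Part~(i) is the identity of \citet{Williams} and \citet{DZ}. Part~(ii) is the
familiar invertibility of demand \citep[see][]{HM,SF}. Each is reproved in a
few lines in the appendix.

\section{The two-sided case: matching}\label{s:two}

\subsection{Social surplus and entropy}

GS define the \emph{generalized entropy of matching} as
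\[
\E(\mu)=-G^*(\mu)-H^*(\mu).
\]
To see why it matters, take a matching $\pi$ with pattern $\mu$, and matrices
with $U+V\ge\Phi$. Then
\begin{equation}\label{chain}
S(\pi)\ \le\ \mu\cdot\Phi+\E(\mu)\ \le\ G(U)+H(V).
\end{equation}
The first inequality holds because no one is assigned an option better than
his or her best one. The second comes from the definition of $\E$. Now suppose
that $U+V=\Phi$ and that everyone can be given a best option simultaneously.
The two ends of \eqref{chain} then coincide, so each of its three terms is at
its optimum. By Lemma~\ref{l:demand}, this is possible when
$\nabla G(U)=\nabla H(\Phi-U)$, which is the first-order condition for
minimizing $G(U)+H(\Phi-U)$.

\begin{theorem}[Social surplus; Galichon and Salani\'e]\label{t:main}
Let Assumptions~\ref{a:sep} and~\ref{a:ac} hold.
\begin{itemize}
\item[(i)] A stable matching exists. All stable matchings have the same
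pattern $\mu\in\mathcal M$, and it is the only maximizer in
\begin{equation}\label{primal}
\W=\max_{\nu\in\R^{\X\times\Y}}\big(\nu\cdot\Phi+\E(\nu)\big).
\end{equation}
\item[(ii)] The social surplus also satisfies
\begin{equation}\label{dual}
\W=\min\big\{G(U)+H(V):\ U+V\ge\Phi\big\}.
\end{equation}
\item[(iii)] Every minimizer $(U,V)$ in \eqref{dual} satisfies
\begin{equation}\label{link}
\mu=\nabla G(U)=\nabla H(V).
\end{equation}
If Assumption~\ref{a:full} also holds, the minimizer is unique and has
$U+V=\Phi$.
\end{itemize}
\end{theorem}

\emph{Remark 1.} In the original proof, the duality theorem of \citet{GOZ} and
the reduction to matrices equate the optimal values of the two outer terms of
\eqref{chain}. The minimax exchange then equates those of the middle and right
terms. Here one explicit matching closes both gaps.

\emph{Remark 2.} The matrix $\mu$ is the pattern of a stable matching from the
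outset. There is therefore no multiplier that must later be identified with a
mass of couples.

\subsection{Identification}

The identification formulas in Theorem~4 of GS follow from
Theorem~\ref{t:main} and two textbook facts on subgradients.

\begin{corollary}\label{c:ident}
Let Assumptions~\ref{a:sep}--\ref{a:full} hold. Let $\mu$ be the stable
pattern and $(U,V)$ the minimizer in \eqref{dual}. Then $G^*$ and $H^*$ are
differentiable at $\mu$, and
\[
U=\nabla G^*(\mu),\qquad V=\nabla H^*(\mu),\qquad \Phi=-\nabla\E(\mu).
\]
\end{corollary}

\subsection{Shocks without densities}

GS point out that smoothness is a convenience, and their derivation of the two
formulas for $\W$ does not rely on it. The present method has the same reach.
Without densities, a positive mass of individuals may be indifferent between
options, and the only additional task is to break these ties so that the
market clears.

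\begin{proposition}\label{p:ties}
Under Assumption~\ref{a:sep} alone, a stable matching exists, and
\eqref{primal} and \eqref{dual} hold. The pattern of any stable matching is a
maximizer in \eqref{primal}. For every minimizer $(U,V)$ in \eqref{dual}, this
pattern is a subgradient of $G$ at $U$ and of $H$ at $V$.
\end{proposition}

\section*{Concluding Remarks}

Two features of the model make the short proof possible. Separability with
finitely many groups leaves only finitely many markets to clear. The option of
staying single confines the candidate prices in these markets to a bounded
set. With continuous observed characteristics the minimization would no longer
be finite-dimensional; that case lies outside the theorem of GS and is not
treated here.

\begin{thebibliography}{99}\small

\bibitem[Andersen(2024)]{Andersen}
Andersen, E.~S. (2024): ``Note on Solving One-to-One Matching Models with
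Linear Transferable Utility,'' arXiv:2409.05518.

\bibitem[Aurenhammer et~al.(1998)]{AHA}
Aurenhammer, F., F.~Hoffmann, and B.~Aronov (1998): ``Minkowski-Type Theorems
and Least-Squares Clustering,'' \emph{Algorithmica}, 20, 61--76.

\bibitem[Becker(1973)]{Becker}
Becker, G.~S. (1973): ``A Theory of Marriage: Part I,'' \emph{Journal of
Political Economy}, 81, 813--846.

\bibitem[Bertsekas(1973)]{Bertsekas}
Bertsekas, D.~P. (1973): ``Stochastic Optimization Problems with
Nondifferentiable Cost Functionals,'' \emph{Journal of Optimization Theory and
Applications}, 12, 218--231.

\bibitem[Chiappori et~al.(2026)]{CNS}
Chiappori, P.-A., D.~L. Nguyen, and B.~Salani\'e (2026): ``The Econometrics of
Matching with Transferable Utility: A Progress Report,'' arXiv:2604.16127.

\bibitem[Chiappori et~al.(2017)]{CSW}
Chiappori, P.-A., B.~Salani\'e, and Y.~Weiss (2017): ``Partner Choice,
Investment in Children, and the Marital College Premium,'' \emph{American
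Economic Review}, 107, 2109--2167.

\bibitem[Choo and Siow(2006)]{CS}
Choo, E., and A.~Siow (2006): ``Who Marries Whom and Why,'' \emph{Journal of
Political Economy}, 114, 175--201.

\bibitem[Daly and Zachary(1978)]{DZ}
Daly, A., and S.~Zachary (1978): ``Improved Multiple Choice Models,'' in
\emph{Determinants of Travel Choice}, ed.\ by D.~Hensher and Q.~Dalvi.

\bibitem[Decker et~al.(2013)]{DLMS}
Decker, C., E.~H. Lieb, R.~J. McCann, and B.~K. Stephens (2013): ``Unique
Equilibria and Substitution Effects in a Stochastic Model of the Marriage
Market,'' \emph{Journal of Economic Theory}, 148, 778--792.

\bibitem[Galichon and Henry(2026)]{GH}
Galichon, A., and M.~Henry (2026): ``An Econometrician's Guide to Optimal
Transport,'' arXiv:2604.04227.

\bibitem[Galichon et~al.(2019)]{GKW}
Galichon, A., S.~D. Kominers, and S.~Weber (2019): ``Costly Concessions: An
Empirical Framework for Matching with Imperfectly Transferable Utility,''
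\emph{Journal of Political Economy}, 127, 2875--2925.

\bibitem[Galichon and Salani\'e(2022)]{GS}
Galichon, A., and B.~Salani\'e (2022): ``Cupid's Invisible Hand: Social
Surplus and Identification in Matching Models,'' \emph{Review of Economic
Studies}, 89, 2600--2629.

\bibitem[Gangbo(1994)]{Gangbo}
Gangbo, W. (1994): ``An Elementary Proof of the Polar Factorization of
Vector-Valued Functions,'' \emph{Archive for Rational Mechanics and Analysis},
128, 381--399.

\bibitem[Gretsky et~al.(1992)]{GOZ}
Gretsky, N., J.~Ostroy, and W.~Zame (1992): ``The Nonatomic Assignment
Model,'' \emph{Economic Theory}, 2, 103--127.

\bibitem[Hotz and Miller(1993)]{HM}
Hotz, V.~J., and R.~A. Miller (1993): ``Conditional Choice Probabilities and
the Estimation of Dynamic Models,'' \emph{Review of Economic Studies}, 60,
497--529.

\bibitem[Rockafellar(1970)]{Rock}
Rockafellar, R.~T. (1970): \emph{Convex Analysis}. Princeton University Press.

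\bibitem[Shapley and Shubik(1972)]{SS}
Shapley, L., and M.~Shubik (1972): ``The Assignment Game I: The Core,''
\emph{International Journal of Game Theory}, 1, 111--130.

\bibitem[S{\o}rensen and Fosgerau(2022)]{SF}
S{\o}rensen, J.~R.-V., and M.~Fosgerau (2022): ``How McFadden Met Rockafellar
and Learned to Do More with Less,'' \emph{Journal of Mathematical Economics},
100, 102629.

\bibitem[Williams(1977)]{Williams}
Williams, H.~C.~W.~L. (1977): ``On the Formation of Travel Demand Models and
Economic Evaluation Measures of User Benefit,'' \emph{Environment and
Planning~A}, 9, 285--344.

\end{thebibliography}

\appendix
\section{Proofs}\label{s:proofs}

\subsection{Proof of Lemma~\ref{l:demand}}

(i) A man of group $x$ can have two best options only if $\eps_i$ lies in a
finite union of hyperplanes, which is $P_x$-null. So almost every man $i$ has
a single best option $y(i)$. For such a man,
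\[
\big|u_{U+D}(i)-u_U(i)-D_{x_iy(i)}\big|\big/\|D\|
\]
is at most $2$ for every matrix $D\ne0$, and it is zero when $D$ is small
enough. By dominated convergence,
$G(U+D)=G(U)+\sum_{x,y}D_{xy}\,\tn(\I_{xy}(U))+o(\|D\|)$.

(ii) Let $D=U'-U\neq0$. Exchanging $U$ and $U'$ if necessary, assume that some
$D_{xy}$ is positive. Almost every man has single best options $y(i)$ at $U$
and $y'(i)$ at $U'$. Adding his two optimality inequalities gives
$D_{x_iy'(i)}\ge D_{x_iy(i)}$, strictly if $y'(i)\ne y(i)$. The shocks for
which a man of group $x$ switches from $0$ to $y$ form an open set. This set
is nonempty: take $\eps_{i0}=0$, $-U'_{xy}<\eps_{iy}<-U_{xy}$, and the other
coordinates sufficiently negative. By (i) and full support,
\[
\big(\nabla G(U')-\nabla G(U)\big)\cdot D
=\int\big(D_{x_iy'(i)}-D_{x_iy(i)}\big)\,d\tn>0 .
\]
The proofs for women are the same. \qed

\subsection{Proof of Theorem~\ref{t:main}}

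\textbf{Step 1: a stable matching.} Let $F(U)=G(U)+H(\Phi-U)$. We have
$u_U(i)\ge\max_{y\in\Y_0}U_{x_iy}-\|\eps_i\|$, where the maximum is
nonnegative because $U_{x_i0}=0$. The same holds for women. Hence, for each
$(x,y)\in\X\times\Y$,
\[
F(U)\ge n_x\,U_{xy}^+ +m_y\,(\Phi_{xy}-U_{xy})^+-c .
\]
The continuous function $F$ thus has bounded sublevel sets, and it attains its
minimum at some $\bar U$. Put $\bar V=\Phi-\bar U$. By
Lemma~\ref{l:demand}(i), the condition $\nabla F(\bar U)=0$ says that
$\I_{xy}(\bar U)$ and $\J_{xy}(\bar V)$ have the same mass for each
$(x,y)\in\X\times\Y$.

Whenever this mass is positive, marry the two sets to each other: on their
product, take the measure $\tn\otimes\tm$ divided by the common mass. Leave
the men in $\I_{x0}(\bar U)$ and the women in $\J_{0y}(\bar V)$ single. This
defines a matching $\bar\pi$ in which almost everyone gets a best option. For
every household,
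\[
u_{\bar U}(i)+v_{\bar V}(j)\ \ge\
(\bar U_{x_iy_j}+\eps_{iy_j})+(\bar V_{x_iy_j}+\eta_{x_ij})\ =\ \tPhi_{ij},
\]
with equality $\bar\pi$-almost everywhere. So $\bar\pi$ is stable, and
\eqref{welfare} gives
\begin{equation}\label{value}
\W=G(\bar U)+H(\bar V).
\end{equation}

\textbf{Step 2: the two programs.} Let $\pi$ be any stable matching and $\mu$
its pattern. Integrating $\eps_{iy_j}\le u_U(i)-U_{x_iy_j}$ gives
$\int\eps_{iy_j}\,d\pi\le G(U)-\mu\cdot U$ for every $U$. Therefore
$\int\eps_{iy_j}\,d\pi\le-G^*(\mu)$, and likewise
$\int\eta_{x_ij}\,d\pi\le-H^*(\mu)$. By \eqref{welfare} and \eqref{sep},
\begin{equation}\label{lower}
\W=S(\pi)\le\mu\cdot\Phi+\E(\mu).
\end{equation}
On the other hand, for all matrices $\nu,U,V$, the definitions of $G^*$ and
$H^*$ give
\begin{equation}\label{upper}
\nu\cdot\Phi+\E(\nu)\le G(U)+H(V)-\nu\cdot(U+V-\Phi).
\end{equation}
At $(U,V)=(\bar U,\bar V)$, the right-hand side equals $\W$ for every $\nu$.
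With \eqref{lower}, this proves \eqref{primal} and shows that $\mu$ is a
maximizer. At $\nu=\mu\ge0$, inequality \eqref{upper} yields
$\W\le G(U)+H(V)$ whenever $U+V\ge\Phi$. With \eqref{value}, this proves
\eqref{dual} and shows that $(\bar U,\bar V)$ is a minimizer.

\medskip

\textbf{Step 3: the case of equality.} Equality in \eqref{upper} means that
$U$ and $V$ attain the suprema that define $G^*(\nu)$ and $H^*(\nu)$. It
therefore forces $\nu=\nabla G(U)=\nabla H(V)$.

If $\nu$ is a maximizer in \eqref{primal}, equality holds at
$(\nu,\bar U,\bar V)$. So $\nabla G(\bar U)$ is the only maximizer, and by
Step~2 it is the pattern of every stable matching. If $(U,V)$ is a minimizer
in \eqref{dual}, equality holds at $(\mu,U,V)$, since the left-hand side is
$\W$ and the right-hand side is at most $\W$. This proves \eqref{link}. Under
Assumption~\ref{a:full}, Lemma~\ref{l:demand}(ii) and \eqref{link} give
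$(U,V)=(\bar U,\bar V)$. \qed

\subsection{Proof of Corollary~\ref{c:ident}}

Two facts from \citet{Rock} are used. If $f$ is a finite convex function on
$\R^d$, then $a\in\partial f^*(b)$ if and only if $b\in\partial f(a)$
(Theorem~23.5). A convex function that is finite at a point is differentiable
there if and only if it has exactly one subgradient there, which is then its
gradient (Theorem~25.1).

The function $G$ is convex, as an integral of maxima of affine functions, and
$G^*(\mu)$ is finite by Step~3. The two facts and Lemma~\ref{l:demand}(i) give
$\partial G^*(\mu)=\{U':\nabla G(U')=\mu\}$. By \eqref{link} and
Lemma~\ref{l:demand}(ii), this set is $\{U\}$. Hence $G^*$ is differentiable
at $\mu$ with gradient $U$. In the same way $\nabla H^*(\mu)=V$, and the last
formula follows from $U+V=\Phi$. \qed

\subsection{Proof of Proposition~\ref{p:ties}}

The function $F$ is Lipschitz, so $\bar U$ and $\bar V$ exist as in Step~1.
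The first-order condition is replaced by the following argument, an elementary
case of the rule for subgradients of an expectation \citep[see][]{Bertsekas}.

Sort the individuals into finitely many classes according to their group and
their set of best options at $(\bar U,\bar V)$. A \emph{tie-breaking rule}
gives each class a lottery over its best options. Under such a rule, let
$z_{xy}$ be the mass of men of group $x$ who choose $y$, minus the mass of
women of group $y$ who choose $x$. The matrices $z$ obtained in this way form
a compact convex set $Z$, since $Z$ is a linear image of a finite product of
simplices. For any matrix $D$, the minimality of $\bar U$ and dominated
convergence give
\begin{align*}
0&\le\lim_{t\downarrow0}\frac{F(\bar U+tD)-F(\bar U)}{t}\\
&=\int\max_{y\text{ best for }i}D_{x_iy}\,d\tn
+\int\max_{x\text{ best for }j}(-D_{xy_j})\,d\tm
\ =\ \max_{z\in Z}\,z\cdot D .
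\end{align*}
Let $\bar z$ be the point of $Z$ with least Euclidean norm, so that
$z\cdot\bar z\ge\bar z\cdot\bar z$ for all $z\in Z$. Taking $D=-\bar z$ gives
$0\le-\bar z\cdot\bar z$. Thus $\bar z=0$, and some rule clears every market.

Fix such a rule. In Step~1, replace the restriction of $\tn$ to
$\I_{xy}(\bar U)$ by its restriction to group $x$, weighted by the probability
of choosing $y$. Do the same for women. The construction again gives a
matching in which almost everyone gets a best option. It is therefore stable,
and \eqref{value} holds. Step~2 applies without change. As in Step~3, equality
holds in \eqref{upper} at $(\mu,U,V)$ for every stable pattern $\mu$ and every
minimizer $(U,V)$. So $U$ and $V$ attain the suprema that define $G^*(\mu)$
and $H^*(\mu)$, which says that $\mu\in\partial G(U)\cap\partial H(V)$. \qed

\end{document}
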